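\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A VARIANCE BOUND FOR THE ADAPTIVE FRANK--WOLFE ALGORITHM AND ITS OPTIMALITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Frank--Wolfe method with adaptively selected parameters $L_k$ for convex problems. Its known error bound is $2D^2\max_jL_j/(k+2)$, where $D$ is the diameter of the feasible set. With no change to the method and no added assumption, we replace $D^2$ by a local quantity. This is the largest variance $V(t)$ of a distribution on the feasible set whose mean is $t$-optimal. In the Euclidean norm, the error can exceed $\eps$ after $k$ iterations only if
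\[
k\le 2\max_jL_j\int_\eps^\infty \frac{V(t)}{t^2}\,dt+\log_2\frac{f(x_0)-f^*}{\eps}.
\]
In any other norm the factor $2$ becomes $4$. The proof does not use smoothness, and the maximum of the $L_j$ can be replaced by their median at the cost of another factor $2$. For smooth Euclidean problems and every concave bound on $V$, we prove a matching lower bound for all deterministic methods that access the set by linear minimization. The adaptive method is therefore optimal, up to an absolute constant, on all these classes at once. Under quadratic growth we obtain the rate $O(1/k^2)$ at rank-one solutions of matrix problems without strict complementarity. On the $n$-dimensional cube, for solutions with few fractional coordinates, the dependence on the dimension drops from $n$ to $\sqrt n$.
\end{abstract}

\section*{Introduction}

The conditional gradient method goes back to Frank and Wolfe \cite{FW} and to Levitin and Polyak \cite{LP}. It uses the feasible set only through linear minimization. This makes it attractive for sparse regression, matrix recovery and other problems in which projections are expensive. Surveys are given in \cite{Bomze,Braun}.

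For an $L$-smooth convex function on a set of diameter $D$, the error after $k$ steps is $O(LD^2/k)$, and this order is optimal in the worst case \cite{Jaggi,Lan}. Pedregosa et al.\ \cite{Pedregosa} replaced $L$ by estimates $L_k$ found by backtracking. Our starting point is the main theorem of Aivazian, Stonyakin, Pasechnyuk, Alkousa and Raigorodsky \cite[Theorem 1]{Source}. For any convex $f$ on which the backtracking terminates, it gives
\begin{equation}\label{old}
f(x_k)-f^*\le \frac{2D^2\max_{j<k}L_j}{k+2},
\end{equation}
and it shows that each step of size $1$ at least halves the error. Other work removes the backtracking \cite{Auto} or treats H\"older continuous gradients by different methods \cite{OS,Zhao}.

Faster rates are known in several separate situations. One group of results requires curvature of the set, either globally \cite{LP,GH,KdP} or near the solution \cite{Pokutta}. Another requires the gradient at the solution to expose that point \cite{Dunn,KdP,Pena,Garber}. These arguments bound the length of each search direction. Closest in spirit to our result are the bounds of Garber and Wolf \cite{GW}, in which $D$ is replaced by the diameters of a set of vertices representing the solutions and of the initial level set. They were sharpened in \cite[Proposition 17]{PVD} using the variance of such a representation. Both concern a different method, which calls a nearest extreme point oracle.

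We show that the unmodified adaptive method is governed by a single function $V(t)\le D^2/2$, defined for every problem (Theorem~\ref{main}). Individual search directions may remain long. However, each long direction adds variance to the convex combination that represents the iterate, and a nearly optimal point can carry only a limited variance. For quadratic objectives this is the variance that controls sparse approximation in Maurey's sampling argument \cite{Pisier}. We also show that the resulting complexity cannot be improved for any concave bound on $V$ (Theorem~\ref{lower}). The lower bounds of \cite{Jaggi,Lan} correspond to a constant bound on $V$.

There are three sections. Section 1 states the problem and recalls the method. Section 2 proves the upper bound, specializes it to objectives with quadratic growth, and proves its optimality. Section 3 works out examples.

\section{The scheme of the Frank--Wolfe algorithm}

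Consider the problem
\[
f^*=\min_{x\in Q}f(x).
\]
Here $Q\subset\mathbb R^n$ is convex and compact, with diameter $D$ in a norm $\|\cdot\|$. The function $f$ is convex and continuous on $Q$ and has a (sub)gradient $\nabla f(x)$ at each $x\in Q$. We write $h(x)=f(x)-f^*$ and $h_k=h(x_k)$, and $x^*$ denotes a minimizer. Throughout,
\[
m=1\ \text{ if the norm is Euclidean},\qquad m=2\ \text{ otherwise}.
\]

\subsection{The basic iteration}

Starting from $x_0\in Q$, the method computes
\begin{equation}\label{iter}
s_k\in\argmin_{s\in Q}\langle\nabla f(x_k),s\rangle,\qquad d_k=s_k-x_k,\qquad x_{k+1}=x_k+\alpha_kd_k .
\end{equation}
By convexity, the duality gap $G_k=-\langle\nabla f(x_k),d_k\rangle$ satisfies
\[
G_k\ge\langle\nabla f(x_k),x_k-x^*\rangle\ge h_k .
\]
The method stops if $G_k=0$.

\begin{definition}
The function $f$ is \emph{$L$-smooth} if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y\in Q$.
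\end{definition}

\subsection{Step-size rules}

\begin{definition}
A run of \eqref{iter} is \emph{admissible} with parameters $L_k>0$ if every step satisfies
\begin{gather}
\alpha_k=\min\Big\{1,\frac{G_k}{L_k\|d_k\|^2}\Big\},\label{step}\\
f(x_k+\alpha_kd_k)\le f(x_k)-\alpha_kG_k+\frac{L_k}2\alpha_k^2\|d_k\|^2.\label{test}
\end{gather}
\end{definition}

Two standard rules give admissible runs.
\begin{enumerate}
\item The short step takes $L_k=L$ for an $L$-smooth function.
\item Backtracking \cite{Pedregosa,Source} increases $L_k$ until \eqref{test} holds.
\end{enumerate}

\section{Analysis of the adaptive Frank--Wolfe algorithm}

\subsection{The case of a general convex problem}

Algorithm~\ref{alg} is the method of \cite{Source}, with its two acceptance tests written as the single inequality \eqref{test}.

\begin{algorithm}[ht]
\caption{The adaptive Frank--Wolfe method of \cite{Source}.}\label{alg}
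\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$, $L_{-1}>0$.
\FOR{$k=0,1,\dots$}
\STATE Compute $s_k$, $d_k$ and $G_k$. Stop if $G_k=0$.
\STATE Let $L_k$ be the first of $L_{k-1}/2,\,L_{k-1},\,2L_{k-1},\dots$ for which the step \eqref{step} satisfies \eqref{test}.
\STATE $x_{k+1}=x_k+\alpha_kd_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{smooth}
If $f$ is $L$-smooth, every trial value that is at least $L$ is accepted. Hence $L_{-1}\le2L$ implies $L_k\le 2L$ for all $k$. For nonsmooth $f$ the search may fail to terminate. As in \cite{Source}, our bounds then apply to the completed iterations.
\end{remark}

For a random vector $X$ with values in $Q$ and an independent copy $X'$, put
\[
\Var X=\tfrac12\,\E\|X-X'\|^2 .
\]
In the Euclidean case this is the usual variance, and for every point $c$
\begin{equation}\label{bias}
\Var X=\E\|X-c\|^2-\|\E X-c\|^2 .
\end{equation}
The geometry of the largest Euclidean variance with a prescribed mean is studied in \cite{LM}. We maximize over all nearly optimal means.

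\begin{definition}
The \emph{variance profile} of $(f,Q,x_0)$ is
\[
V(t)=\sup\big\{\Var X:\ X\in Q\text{ a.s.},\ h(\E X)\le\min\{t,h_0\}\big\},\qquad t\ge0 .
\]
For a bounded nondecreasing function $\varphi\ge0$ and $\eps>0$, put
\[
\Psi_\varphi(\eps)=\int_\eps^\infty\frac{\varphi(t)}{t^2}\,dt .
\]
\end{definition}

The profile is nondecreasing, constant on $[h_0,\infty)$, and at most $D^2/2$. In the Euclidean case it is concave, because $h$ is convex and, by \eqref{bias}, the variance is a concave function of the distribution. Note also that $\Psi_\varphi(\eps)\ge\varphi(\eps)/\eps$.

We need three lemmas about admissible runs. The first collects standard facts; compare \cite[Lemma 1]{Source}.

\begin{lemma}\label{descent}
Every step satisfies
\begin{gather}
h_{k+1}\le h_k-\frac{\alpha_kG_k}2\le\Big(1-\frac{\alpha_k}2\Big)h_k,\qquad h_{k+1}\le\frac{L_k}2\|d_k\|^2,\label{dec}\\
\frac{1-\alpha_k}{L_k}=\frac{\alpha_k(1-\alpha_k)\|d_k\|^2}{G_k}.\label{ident}
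\end{gather}
\end{lemma}

\begin{proof}
By \eqref{step}, $L_k\alpha_k\|d_k\|^2\le G_k$. Together with \eqref{test} and $G_k\ge h_k$, this gives the first chain of inequalities. The step $\alpha_k$ minimizes the right side of \eqref{test} over $[0,1]$. Comparing with the step $1$ gives $h_{k+1}\le h_k-G_k+L_k\|d_k\|^2/2\le L_k\|d_k\|^2/2$. Identity \eqref{ident} follows from \eqref{step} if $\alpha_k<1$, and both of its sides vanish if $\alpha_k=1$.
\end{proof}

The run represents each iterate as a mean. Let $X_0=x_0$. Using an independent coin, let $X_{k+1}=s_k$ with probability $\alpha_k$, and $X_{k+1}=X_k$ otherwise. Put $w_k=\Var X_k$. These random vectors appear only in the analysis.

\begin{lemma}\label{variance}
We have $w_k\le V(h_k)$ and
\begin{equation}\label{rec}
\alpha_k(1-\alpha_k)\|d_k\|^2\le w_{k+1}-(1-\alpha_k)^mw_k .
\end{equation}
\end{lemma}

\begin{proof}
By induction $\E X_k=x_k$, and $h_k\le h_0$ by \eqref{dec}. This proves the first claim. Conditioning on the coins of two independent copies gives
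\[
w_{k+1}=(1-\alpha_k)^2w_k+\alpha_k(1-\alpha_k)\,\E\|s_k-X_k\|^2 .
\]
By Jensen's inequality the last expectation is at least $\|d_k\|^2$, which proves \eqref{rec} with $m=2$. In the Euclidean case it equals $\|d_k\|^2+w_k$ by \eqref{bias}, which proves \eqref{rec} with $m=1$.
\end{proof}

Define
\[
z_k=\frac{\alpha_k}{2-\alpha_k}\in[0,1].
\]
We split each iteration into two parts. The part $z_k$ is charged to the decrease of $\log_2h_k$. The part $1-z_k$ is charged to the potential in the next lemma.

\begin{lemma}\label{potential}
Let $\varphi\ge V$ be bounded and nondecreasing, and set
\[
F(t,w)=2m\Psi_\varphi(t)-\frac{\varphi(t)-w}{t}.
\]
If $h_{k+1}>0$, then
\begin{equation}\label{onestep}
\frac{1-z_k}{L_k}\le F(h_{k+1},w_{k+1})-F(h_k,w_k),\qquad z_k\le\log_2\frac{h_k}{h_{k+1}} .
\end{equation}
\end{lemma}

\begin{proof}
Write $\alpha,z,h$ for $\alpha_k,z_k,h_k$, and put
\[
\tau=\Big(1-\frac\alpha2\Big)h=\frac h{1+z},\qquad \Delta=\frac1\tau-\frac1h=\frac{\alpha}{2\tau}.
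\]
By \eqref{dec}, $h_{k+1}\le\tau$. Since $z\le\log_2(1+z)$ on $[0,1]$, the second inequality in \eqref{onestep} follows.

For the first, note that $1-z=(1-\alpha)(1+z)$. By \eqref{ident}, $G_k\ge h$ and \eqref{rec},
\begin{equation}\label{a}
\frac{1-z}{L_k}\le\frac{\alpha(1-\alpha)\|d_k\|^2}{\tau}\le\frac{w_{k+1}}\tau-\frac{w_k}h+bw_k,
\qquad b:=\frac1h-\frac{(1-\alpha)^m}\tau .
\end{equation}
The inequalities $\max\{0,1-m\alpha\}\le(1-\alpha)^m\le1-\alpha/2$ give
\[
0\le b\le\frac1h,\qquad b\le-\Delta+\frac{m\alpha}\tau=(2m-1)\Delta .
\]
Since $w_k\le\varphi(h)$ and $\varphi(\tau)\le\varphi(h)$, it follows that
\begin{align*}
bw_k&\le b\varphi(\tau)+b\big(\varphi(h)-\varphi(\tau)\big)
\le(2m-1)\Delta\varphi(\tau)+\frac{\varphi(h)-\varphi(\tau)}h\\
&=2m\Delta\varphi(\tau)+\frac{\varphi(h)}h-\frac{\varphi(\tau)}\tau .
\end{align*}
Monotonicity of $\varphi$ also gives $\Delta\varphi(\tau)\le\Psi_\varphi(\tau)-\Psi_\varphi(h)$. Substituting into \eqref{a}, we obtain
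\[
\frac{1-z}{L_k}\le F(\tau,w_{k+1})-F(h,w_k).
\]
Finally, $F(\cdot,w)$ is nonincreasing for $w\ge0$. Indeed, for $0<t\le\tau$,
\[
F(t,w)-F(\tau,w)\ge2m\varphi(t)\Big(\frac1t-\frac1\tau\Big)-\frac{\varphi(t)}t+\frac{\varphi(t)}\tau\ge0 .
\]
Taking $t=h_{k+1}$ completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $f$ be convex. For Algorithm~\ref{alg}, and for any other admissible run, every $k\ge1$ with $h_k>0$ satisfies
\begin{equation}\label{sums}
\sum_{j<k}\frac{1-z_j}{L_j}\le2m\int_{h_k}^\infty\frac{V(t)}{t^2}\,dt,\qquad\sum_{j<k}z_j\le\log_2\frac{h_0}{h_k}.
\end{equation}
Consequently, for every $\Lambda>0$,
\begin{equation}\label{count}
\#\{j<k:\ L_j\le\Lambda\}\le2m\Lambda\int_{h_k}^\infty\frac{V(t)}{t^2}\,dt+\log_2\frac{h_0}{h_k}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\varphi$ be as in Lemma~\ref{potential}. Since $0\le w_j\le\varphi(h_j)\le h_j\Psi_\varphi(h_j)$, we have
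\[
(2m-1)\Psi_\varphi(h_j)\le F(h_j,w_j)\le2m\Psi_\varphi(h_j).
\]
Summing \eqref{onestep} therefore gives, for $0\le i\le k$,
\begin{equation}\label{tele}
\sum_{j=i}^{k-1}\frac{1-z_j}{L_j}\le2m\Psi_\varphi(h_k)-(2m-1)\Psi_\varphi(h_i),\qquad
\sum_{j=i}^{k-1}z_j\le\log_2\frac{h_i}{h_k}.
\end{equation}
The choice $i=0$, $\varphi=V$ proves \eqref{sums}. Each index with $L_j\le\Lambda$ satisfies $1\le\Lambda(1-z_j)/L_j+z_j$. All terms in \eqref{sums} are nonnegative, so \eqref{count} follows.
\end{proof}

For $\Lambda=\max_{j<k}L_j$, the left side of \eqref{count} is $k$. For $\Lambda$ equal to the median of $L_0,\dots,L_{k-1}$, it is at least $k/2$. Thus a few very large parameters, which can occur near points of nondifferentiability, do not spoil the bound. A step of size $1$ has $z_j=1$, so the halving property of \cite{Source} is the endpoint case of the second inequality in \eqref{onestep}.

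In any norm, the crude estimate $V\le D^2/2$ turns \eqref{count} into $k\le2D^2\max_jL_j/h_k+\log_2(h_0/h_k)$, which has the same leading term as \eqref{old}. In the Euclidean norm, even this estimate halves the leading constant.

\begin{corollary}\label{global}
Let the norm be Euclidean, $k\ge1$ and $\Lambda=\max_{j<k}L_j$. Then
\[
h_k\le\frac{\Lambda D^2}{\max\{(k+2)/2,\ k+1-\log_2(k+1)\}} .
\]
\end{corollary}

\begin{proof}
Assume $h_k>0$ and put $y_j=\Lambda D^2/h_j$. By \eqref{dec}, $y_k\ge y_1\ge2$. Apply \eqref{tele} with $i=1$ and $\varphi\equiv D^2/2$:
\[
k-1\le y_k-\frac{y_1}2+\log_2\frac{y_k}{y_1}\le y_k+\log_2y_k-2 .
\]
Thus $y_k+\log_2y_k\ge k+1$. Since $\log_2y\le y-1$ for $y\ge2$, we get $y_k\ge(k+2)/2$. Also, either $y_k>k+1$ or $y_k\ge k+1-\log_2y_k\ge k+1-\log_2(k+1)$.
\end{proof}

Asymptotically, the diameter disappears from the bound. It is replaced by $V(0)$, the largest variance of a distribution whose mean is a solution.

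\begin{corollary}\label{asymptotic}
For an infinite admissible run with all $L_j\le\Lambda$,
\[
\limsup_{k\to\infty}\,kh_k\le2m\Lambda V(0).
\]
\end{corollary}

\begin{proof}
First, $V(0+)=V(0)$. Take random vectors $Y_i\in Q$ with $h(\E Y_i)\to0$ and $\Var Y_i\to V(0+)$. Since $Q$ is compact, a subsequence converges in distribution to some $Y\in Q$. Means and variances converge along it, so $h(\E Y)=0$ and $\Var Y=V(0+)$.

We may assume that all $h_k$ are positive. By \eqref{count}, $h_k\to0$. Multiply \eqref{count} by $h_k$. Then $h_k\log_2(h_0/h_k)\to0$, and by dominated convergence
\[
h_k\Psi_V(h_k)=\int_1^\infty\frac{V(h_ku)}{u^2}\,du\to V(0).\qedhere
\]
\end{proof}

The same integral bounds the time needed to certify a given accuracy.

\begin{proposition}
Let $0<\eps\le h_0$. If an admissible run has $G_j>\eps$ and $L_j\le\Lambda$ for all $j<k$, then
\[
k\le(4m+1)\Lambda\Psi_V(\eps)+\log_2(h_0/\eps)+3 .
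\]
\end{proposition}

\begin{proof}
Let $i$ be the first index below $k$ with $h_i\le\eps$, or $i=k$ if there is none. By \eqref{count},
\[
i\le2m\Lambda\Psi_V(\eps)+\log_2(h_0/\eps)+1.
\]
Suppose $i<k$. By \eqref{dec}, $\sum_{j=i}^{k-1}\alpha_j\le2h_i/\eps\le2$. By \eqref{ident} and \eqref{rec},
\[
1-\alpha_j\le\frac\Lambda\eps\,(w_{j+1}-w_j+m\alpha_jw_j).
\]
Sum over $i\le j<k$, using $0\le w_j\le V(\eps)\le\eps\Psi_V(\eps)$ for $j\ge i$. This gives $k-i\le2+(2m+1)\Lambda\Psi_V(\eps)$.
\end{proof}

\subsection{The case of an objective with quadratic growth}

The profile can often be estimated from one ball that contains $Q$. The next bound assumes nothing about $\nabla f(x^*)$, and $Q$ may have flat faces through $x^*$. The algorithm does not need to know the ball.

\begin{corollary}\label{ball}
Let the norm be Euclidean, and let $Q$ lie in the ball with centre $c$ and radius $R$. Suppose that $h(x)\ge\frac\mu2\|x-x^*\|^2$ on $Q$ for some $\mu>0$, and put $\sigma^2=R^2-\|x^*-c\|^2$. If an admissible run has $h_k\ge\eps>0$ and $L_j\le\Lambda$ for $j<k$, then
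\begin{equation}\label{ballbound}
k\le\frac{2\Lambda\sigma^2}\eps+8\Lambda R\sqrt{\frac2{\mu\eps}}+\log_2\frac{h_0}\eps .
\end{equation}
In particular, if $\sigma=0$ and the $L_j$ are bounded, then $h_k=O(1/k^2)$.
\end{corollary}

\begin{proof}
Let $X\in Q$ have mean $x$ with $h(x)\le t$. By convexity of the squared norm, $\|x-c\|^2\ge\|x^*-c\|^2-2R\|x-x^*\|$. Hence \eqref{bias} gives
\[
\Var X\le R^2-\|x-c\|^2\le\sigma^2+2R\sqrt{2t/\mu}.
\]
Thus $\Psi_V(\eps)\le\sigma^2/\eps+4R\sqrt{2/(\mu\eps)}$, and \eqref{count} applies.
\end{proof}

For $\sigma=0$ this is the rate that Garber and Hazan \cite{GH} proved for strongly convex sets. For the short step, the exponent $2$ cannot be improved even when $Q$ is the ball itself \cite{Halbey}.

\subsection{Optimality for a prescribed profile}

In this subsection the norm is Euclidean. Fix $L,H>0$ and a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that is constant on $[H,\infty)$. Every variance profile with $h_0\le H$ has these properties. We assume that
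\begin{equation}\label{norm}
L\varphi(H)\ge5H .
\end{equation}
Since $\varphi(t)/t$ is nonincreasing, this gives $L\varphi(t)\ge5t$ on $(0,H]$. It restricts attention to the range of errors in which the integral in \eqref{count} dominates the logarithm.

\begin{definition}
The class $\mathcal P(L,H,\varphi)$ consists of all triples $(f,Q,x_0)$, in any dimension, such that $f$ is convex and $L$-smooth, $h_0\le H$ and $V\le\varphi$.

A \emph{deterministic method with $N$ calls} is given $x_0$, $L$, $H$, $\varphi$ and the whole function $f$. It chooses vectors $c_1,\dots,c_N$ one after another, and after choosing $c_i$ it receives a minimizer of $\langle c_i,\cdot\rangle$ over $Q$. It then outputs a point $\hat x$.
\end{definition}

The queries need not be gradients, and the output need not be a convex combination of the answers.

\begin{theorem}\label{lower}
Assume \eqref{norm} and let $0<\eps\le H/20$.
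\begin{enumerate}
\item On every problem in $\mathcal P(L,H,\varphi)$, Algorithm~\ref{alg} with $L_{-1}\le2L$ reaches $h_k\le\eps$ after at most $5L\Psi_\varphi(\eps)$ linear minimizations.
\item For every deterministic method with $N\le\frac1{20}L\Psi_\varphi(\eps)$ calls, there are a problem in $\mathcal P(L,H,\varphi)$ and valid oracle answers for which $\hat x\notin Q$ or $h(\hat x)>\eps$. One can take $f(x)=\frac L2\|x\|^2$ and a polytope $Q\subset\mathbb R^{2N+3}$.
\end{enumerate}
\end{theorem}

The second part uses the resisting oracle technique of Nemirovsky and Yudin \cite{NY}, which was applied to linear minimization over strongly convex sets in \cite{GL}. Our construction is a chain of vertices whose distances to the solution follow $\varphi$ at every scale.

\begin{proof}
1. If $h_k>\eps$, then Remark~\ref{smooth} and \eqref{count} give $k\le4L\Psi_\varphi(\eps)+\log_2(H/\eps)$. By \eqref{norm},
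\[
L\Psi_\varphi(\eps)\ge5\ln(H/\eps)+5\ge\log_2(H/\eps)+1.
\]
Hence $k+1\le5L\Psi_\varphi(\eps)$, which proves the claim.

2. Rescaling $x$ by $\sqrt L$ replaces $(L,\varphi)$ by $(1,L\varphi)$, so we assume $L=1$. The function $\kappa(t)=\varphi(t)/t$ is nonincreasing, and $\kappa\ge5$ on $(0,H]$.

\emph{The polytope.} Put $t_0=2H/7$ and $\kappa_0=5$, and define
\[
t_{j+1}=t_j\,\frac{\kappa_j-1}{\kappa_j+3},\qquad\kappa_{j+1}=\kappa(t_{j+1})\qquad(j\ge0).
\]
The $t_j$ are positive and decreasing, and $t_1=H/7$. For $0\le j\le N$ let
\[
\xi_j=\sqrt{t_j-t_{j+1}}=\sqrt{\frac{4t_j}{\kappa_j+3}},\qquad\rho_j=\sqrt{(\kappa_j+3)t_j},
\]
and let $\xi_{N+1}=\sqrt{t_{N+1}}$. Then $\rho_j\xi_j=2t_j$ and $\sum_{i=j}^{N+1}\xi_i^2=t_j$. For orthonormal vectors $e_0,\dots,e_{N+1}$, to be chosen below, set
\[
p=\sum_{i=0}^{N+1}\xi_ie_i,\qquad a_j=\sum_{i<j}\xi_ie_i+\rho_je_j\quad(0\le j\le N).
\]
Let $Q=\conv\{a_0,\dots,a_N,p\}$, $x_0=a_0$ and $f(x)=\frac12\|x\|^2$.

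\emph{The problem lies in the class.} Put $\ell(x)=\langle p,x-p\rangle$. Since $a_j-p=\rho_je_j-\sum_{i\ge j}\xi_ie_i$, we have
\[
\ell(a_j)=\rho_j\xi_j-t_j=t_j,\qquad
\|a_j-p\|^2=\rho_j^2-2\rho_j\xi_j+t_j=\kappa_jt_j\le\varphi(t_j).
\]
In particular $\ell\ge0$ on $Q$. The identity $f(x)-f(p)=\ell(x)+\frac12\|x-p\|^2$ shows that $x^*=p$, that $h\ge\ell$, and that $h_0=\frac72t_0=H$.

The function $\|x-p\|^2-\varphi(\ell(x))$ is convex on $Q$ and nonpositive at $a_0,\dots,a_N,p$. Therefore
\begin{equation}\label{pointwise}
\|x-p\|^2\le\varphi(\ell(x))\qquad(x\in Q).
\end{equation}
For a random $X\in Q$, \eqref{bias} and Jensen's inequality now give
\[
\Var X\le\E\|X-p\|^2\le\varphi(\ell(\E X))\le\varphi(h(\E X)).
\]
Hence $V\le\varphi$, whichever orthonormal vectors are chosen.

\emph{The oracle.} Fix $e_0$, which determines $x_0$. On receiving $c_i$, choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to $c_1,\dots,c_i$. This determines $a_i$. Return the minimizer of $\langle c_i,\cdot\rangle$ among $a_0,\dots,a_i$ with the smallest index. After the method outputs $\hat x$, choose $e_{N+1}$ orthogonal to $e_0,\dots,e_N$, to $c_1,\dots,c_N$ and to $\hat x$. Each choice is subject to at most $2N+2$ linear conditions, so it is possible in $\mathbb R^{2N+3}$.

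The query $c_i$ is orthogonal to every $e_j$ with $j\ge i$. Thus $\langle c_i,\cdot\rangle$ takes the same value at $a_i,\dots,a_N$ and $p$, and each answer is a minimizer over the final polytope.

Among $a_0,\dots,a_N,p$, only $p$ has a nonzero component along $e_{N+1}$. If $\hat x\in Q$, it follows that $\hat x\in\conv\{a_0,\dots,a_N\}$, and so
\[
h(\hat x)\ge\ell(\hat x)\ge t_N.
\]

\emph{The length of the chain.} It remains to prove $t_N>\eps$. Suppose that $t_N\le\eps$. Then $N\ge2$ and
\[
J:=\int_\eps^{t_1}\frac{\varphi(t)}{t^2}\,dt\le\sum_{j=1}^{N-1}\varphi(t_j)\Big(\frac1{t_{j+1}}-\frac1{t_j}\Big)=\sum_{j=1}^{N-1}\frac{4\kappa_j}{\kappa_j-1}\le5(N-1).
\]
Since $\kappa$ is nonincreasing and $\varphi$ is constant on $[H,\infty)$,
\[
J\ge\kappa_1\ln\frac{20}7>\kappa_1,\qquad\Psi_\varphi(t_1)\le\kappa_1\ln7+\kappa(H)<3\kappa_1 .
\]
Hence $\Psi_\varphi(\eps)=J+\Psi_\varphi(t_1)<4J<20N$. This contradicts the assumption on $N$.
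\end{proof}

\begin{remark}
In the hard problems, $p$ is the only minimizer of the affine function $\ell$ on $Q$, so $V(0)=0$. The variance at the solution controls the limit in Corollary~\ref{asymptotic}, but it therefore cannot replace the profile in a finite-time bound.
\end{remark}

\section{Examples}

The following examples are analytic. In examples 2--4, $f$ is $L$-smooth and $L_j\le\Lambda$. One may take $\Lambda=L$ for the short step, and $\Lambda=2L$ for Algorithm~\ref{alg} with $L_{-1}\le2L$.

\medskip
1) \emph{A nonsmooth problem on which the constant is attained.} Take the Fermat--Torricelli--Steiner objective with one point, $f(x)=\|x\|_2$, on $Q=\conv\{0,e_1,\dots,e_n\}$. Here the $e_i$ form the standard basis. Let $x_0=e_1$ and $L_k=\sqrt{k+1}$.

Suppose that $x_k=(e_1+\dots+e_{k+1})/(k+1)$ and $k+2\le n$. Then $s_k=e_{k+2}$ is a valid answer, and
\[
G_k=h_k=\frac1{\sqrt{k+1}},\qquad\|d_k\|^2=\frac{k+2}{k+1},\qquad\alpha_k=\frac1{k+2}.
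\]
So $x_{k+1}$ has the same form. Test \eqref{test} reads $\sqrt{1-\alpha_k}\le1-\alpha_k/2$, which is true, and the run is admissible.

The first sum in \eqref{sums} is $(2+o(1))\sqrt k$. Since $V\le1$, the integral is at most $\sqrt{k+1}$. Letting $k$ and $n$ grow shows that the Euclidean constant $2$ in \eqref{sums} is the best possible for admissible runs. On this run, \eqref{old} overestimates the error by a factor tending to $4$.

\medskip
2) \emph{Box constraints.} Let $Q=[0,1]^n$, let $f$ have quadratic growth as in Corollary~\ref{ball}, and let $x^*$ have $r$ fractional coordinates. The circumscribed ball has $R=\sqrt n/2$, and $\sigma^2=\sum_ix_i^*(1-x_i^*)\le r/4$. By \eqref{ballbound}, $h_k\ge\eps$ implies
\[
k\le\frac{\Lambda r}{2\eps}+4\Lambda\sqrt{\frac{2n}{\mu\eps}}+\log_2\frac{h_0}\eps .
\]
Estimate \eqref{old} gives $2\Lambda n/\eps$. Garber and Wolf \cite{GW} pointed out this linear dependence on $n$ in the known bounds and avoided it by changing the oracle. For fixed $r$, the original method already reduces it to $\sqrt n$.

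\medskip
3) \emph{Matrix recovery.} Let $Q$ be the unit ball of the nuclear norm, or the set of positive semidefinite matrices of trace $1$. Use the Frobenius norm and assume quadratic growth. Corollary~\ref{ball} applies with $c=0$, $R=1$ and $\sigma^2=1-\|x^*\|_F^2$.

A rank-one solution of unit norm therefore gives $h_k=O(1/k^2)$, with constants that depend only on $\Lambda$, $\mu$ and $h_0$. The eigengap of $\nabla f(x^*)$ required for the linear rate in \cite{Garber} is not needed here. In particular, the noiseless case $\nabla f(x^*)=0$ is covered. If the solution is only close to such a matrix, the coefficient of $1/\eps$ in \eqref{ballbound} is correspondingly small.

\medskip
4) \emph{Exposed solutions.} The local conditions of \cite{Dunn,KdP,Garber} are particular ways to bound the profile. Suppose that
\[
\|x-x^*\|^2\le\psi\big(\langle\nabla f(x^*),x-x^*\rangle\big)\qquad(x\in Q)
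\]
for a concave nondecreasing $\psi$. By \eqref{bias} or the triangle inequality, $\Var X\le m\,\E\|X-x^*\|^2$. Jensen's inequality and convexity of $f$ then give $V(t)\le m\psi(\min\{t,h_0\})$.

For $\psi(t)=Ct^{2/q}$ with $q>2$, \eqref{count} yields $h_k=O(k^{-q/(q-2)})$. This is the exponent asked for in \cite[Remark 2.6]{KdP}. By \eqref{pointwise}, the hard problems of Theorem~\ref{lower} satisfy the same condition, so the exponent is optimal.

Under an eigengap $\delta$, the proof of \cite[Lemma 3]{Garber} gives $\psi(t)=2t/\delta$ on the positive semidefinite matrices of trace $1$. Then $h_k\ge\eps$ implies
\[
k\le\frac{4\Lambda}\delta\Big(1+\ln\frac{h_0}\eps\Big)+\log_2\frac{h_0}\eps .
\]
The initial phase of order $(L/\delta)^3$ in \cite[Theorem 2]{Garber} does not appear.

\section*{Conclusion}

We have shown that the diameter in the bound for the adaptive Frank--Wolfe method can be replaced by the variance profile, for any convex objective and any norm. For smooth Euclidean problems whose profile is bounded by a concave function $\varphi$, the deterministic complexity in linear minimizations is of order $L\int_\eps^\infty\varphi(t)t^{-2}\,dt$. The method attains this order without being given $\varphi$, $\eps$ or the value of $L$.

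The lower bound concerns deterministic methods in a dimension that grows with the number of calls, and it is a statement about the classes $\mathcal P(L,H,\varphi)$. Structure that the profile does not record can allow faster rates. Examples are an interior solution with gradient dominance \cite[Theorem 2]{Source} and strong convexity of the whole set \cite{T4}.

\begin{thebibliography}{99}
\bibitem{FW} M. Frank, P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3 (1956), 95--110.
\bibitem{LP} E. S. Levitin, B. T. Polyak. Constrained minimization methods. \emph{USSR Comput. Math. Math. Phys.} 6(5) (1966), 1--50.
\bibitem{Bomze} I. M. Bomze, F. Rinaldi, D. Zeffiro. Frank--Wolfe and friends: a journey into projection-free first-order optimization methods. \emph{4OR} 19 (2021), 313--345.
\bibitem{Braun} G. Braun, A. Carderera, C. W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari, S. Pokutta. Conditional gradient methods. arXiv:2211.14103.
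\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{Lan} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
\bibitem{Pedregosa} F. Pedregosa, G. Negiar, A. Askari, M. Jaggi. Linearly convergent Frank--Wolfe with backtracking line-search. \emph{AISTATS}, 2020.
\bibitem{Source} G. V. Aivazian, F. S. Stonyakin, D. A. Pasechnyuk, M. S. Alkousa, A. M. Raigorodsky. Adaptive variant of the Frank--Wolfe algorithm for convex optimization problems (in Russian). arXiv:2307.16059.
\bibitem{Auto} K.-H. Giang-Tran, S. Shafiee, N. Ho-Nguyen. Auto-conditioned Frank--Wolfe algorithms. arXiv:2605.15512.
\bibitem{OS} Y. Ouyang, T. Squires. Universal conditional gradient sliding for convex optimization. arXiv:2103.11026.
\bibitem{Zhao} R. Zhao. An optimal first-order active-hull method for convex composite H\"older smooth optimization. arXiv:2611.10916.
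\bibitem{GH} D. Garber, E. Hazan. Faster rates for the Frank--Wolfe method over strongly-convex sets. \emph{ICML}, 2015.
\bibitem{KdP} T. Kerdreux, A. d'Aspremont, S. Pokutta. Projection-free optimization on uniformly convex sets. arXiv:2004.11053.
\bibitem{Pokutta} S. Pokutta. Frank--Wolfe beyond $1/t$ convergence. arXiv:2604.28006.
\bibitem{Dunn} J. C. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. \emph{SIAM J. Control Optim.} 17 (1979), 187--211.
\bibitem{Pena} J. Pe\~na. Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727.
\bibitem{Garber} D. Garber. Linear convergence of Frank--Wolfe for rank-one matrix recovery without strong convexity. arXiv:1912.01467.
\bibitem{GW} D. Garber, N. Wolf. Frank--Wolfe with a nearest extreme point oracle. arXiv:2102.02029.
\bibitem{PVD} From Frank--Wolfe to projected-vertex descent. arXiv:2612.20602.
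\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{LM} T. Lim, R. J. McCann. Geometrical bounds for variance and recentered moments. \emph{Math. Oper. Res.} 47 (2022).
\bibitem{Halbey} J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, S. Pokutta. Lower bounds for Frank--Wolfe on strongly convex sets. arXiv:2602.04378.
\bibitem{NY} A. S. Nemirovsky, D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{GL} B. Grimmer, N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.
\bibitem{T4} The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.
\end{thebibliography}

\end{document}
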